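# Limits of efficient data fusion with a massive observational dataset under a shared odds ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2024) derived semiparametric efficiency bounds for average treatment effects on a binary outcome when a randomized trial and an observational dataset share their conditional odds ratio. With $n$ trial subjects and $N\ge n$ observational subjects, these bounds promise a variance reduction of order $N/n$ for small effects. We determine when that promise can be kept uniformly over the model. We assume that the joint densities are unknown, bounded away from zero and $\alpha$-Hölder in $d$ covariates, and that the log odds ratio is $\beta$-Hölder, where $\beta\ge\alpha>d/4$.

Suppose first that the sum of the two trial risks is bounded by a constant below one. If $\alpha>d/2$, we attain the bound, including its constant, for every $N$ and however slowly $n$ grows. If $\alpha<d/2$, we attain it when $N\ll n^{2(\alpha+\beta)/d}$. Beyond that size, the worst-case ratio of mean squared error to the bound diverges for every estimator, and we find its exact minimax order. The ratio levels off at $n^{(d-2\alpha)/(d+2\alpha)}$ for all sufficiently large finite $N$, although the bound is attainable when the observational distribution is known. Without the condition on the risks, the critical size is $n^{8\alpha/(4\alpha+d)}$, which is always below $n^2$.

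## 1 Introduction

Consider two independent i.i.d. samples of triples $(X,Z,Y)$, with covariates $X\in[0,1]^d$, a binary treatment $Z$ and a binary outcome $Y$. The first sample ($s=1$) is a randomized controlled trial (RCT) of size $n$. The second ($s=0$) is an observational dataset of size $N\ge n$. Let $m_{sz}(x)$ be the mean of $Y$ given $Z=z$ and $X=x$ in sample $s$, and let $\ell$ be the logit function. We impose the restriction

$$
\ell(m_{11}(x))-\ell(m_{10}(x))=\ell(m_{01}(x))-\ell(m_{00}(x))=:\theta(x). \tag{1}
$$

The estimand $\tau$ is the average of $\tau(x)=m_{11}(x)-m_{10}(x)$ over the covariate distribution of the RCT ($\tau_{\rm rct}$) or of the observational dataset ($\tau_{\rm obs}$). All our results hold for both.

Restriction (1) arises when subjects enter the observational dataset according to their outcome, as in a case-control study (Guo et al., 2022). Li (2024, Example 5) found the efficiency bound under (1), together with a one-step estimator attaining it. That analysis holds $n/N$ fixed and asks for nuisance estimates that converge faster than the fourth root of the sample size.

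The main attraction of data fusion, however, is that $N$ can be far larger than $n$. At some distributions Li's bound is of order $1/N$, as if every observational subject had been randomized. To see whether this is real, write $\mathcal B_{n,N}(P)$ for the bound on the scale of mean squared error. For a model $\mathcal Q$, define

$$
\mathcal R_{n,N}(\mathcal Q)=\inf_{\hat\tau}\,\sup_{P\in\mathcal Q}\frac{\mathbb E_P(\hat\tau-\tau)^2}{\mathcal B_{n,N}(P)} .
$$

We say that the bound is *attained* if this ratio tends to one.

Suppose that the joint densities are bounded below and $\alpha$-Hölder, and that $\theta$ is $\beta$-Hölder with $\beta\ge\alpha$. Our findings as $n\to\infty$ are as follows.

| Trial risks | Smoothness | $\mathcal R_{n,N}\to1$ | $\mathcal R_{n,N}\to\infty$ |
|---|---|---|---|
| $m_{10}+m_{11}\le1-\epsilon$ | $\alpha>d/2$ | for all $N\ge n$ | never |
| $m_{10}+m_{11}\le1-\epsilon$ | $d/4<\alpha<d/2$ | if $N\ll n^{2(\alpha+\beta)/d}$ | if and only if $N\gg n^{2(\alpha+\beta)/d}$ |
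| no further condition | $\alpha>d/4$ | if $N\ll n^{8\alpha/(4\alpha+d)}$ | if and only if $N\gg n^{8\alpha/(4\alpha+d)}$ |

In the second row the bound becomes attainable again if the observational distribution is known exactly. In this uniform sense, no finite observational dataset can be treated as an infinite one.

Section 2 states these results and gives the exact minimax rate for small effects. Section 3 constructs the estimators. Section 4 discusses related work and limitations, and the longer proofs are in Appendix A.

### 1.1 Examples

By Proposition 1 below, the bound can be far smaller than $1/n$ in two basic situations.

**Example 1 (Small effects).** If $\theta$ is small, then $\tau(x)\approx m_{10}(x)(1-m_{10}(x))\,\theta(x)$. The observational data estimate $\theta$. The RCT is needed only for the factor in front, so its sampling error is multiplied by $\theta$. The bound is of order $1/N$ whenever $\int\theta^2\le n/N$. This includes effects that the RCT alone could not detect.

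**Example 2 (Risks symmetric about one half).** For a fixed odds ratio, the risk difference is stationary in the baseline risk when $m_{10}+m_{11}=1$. Errors in the baseline risk then have no first-order effect, even if $\theta$ is large.

## 2 Efficiency bounds and minimax risk

Let $p_{szy}(x)$ be the joint density of $(X,Z,Y)$ in sample $s$. We regard $p_s(x)=(p_{szy}(x))_{z,y}$ as a $2\times2$ table. Put $p_{sz}=p_{sz0}+p_{sz1}$ and $V_{sz}=m_{sz}(1-m_{sz})$.

We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. The Hölder norm $\|f\|_{(\alpha)}$ is the maximum of the sup norms of the derivatives of order less than $\alpha$ and the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of those of order $\lceil\alpha\rceil-1$.

**Definition 1.** Fix $\beta\ge\alpha>d/4$, $L\ge1$ and $\epsilon\in(0,1/10]$. The model $\mathcal P$ consists of all pairs of distributions that satisfy (1) and

$$
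p_{szy}\ge\epsilon,\qquad \|p_{szy}\|_{(\alpha)}\le L,\qquad \|\theta\|_{(\beta)}\le L .
$$

The submodel $\mathcal P_{\rm low}$ also requires $m_{10}+m_{11}\le1-\epsilon$.

Both propensity scores and both covariate densities are unknown. Estimators and constants $c,C$ may depend on $(d,\alpha,\beta,L,\epsilon)$, and on a tolerance $\eta$ when one appears. Constants never depend on $n$, $N$ or $P$. Throughout,

$$
\gamma=\frac{4\alpha}{4\alpha+d}\in\left(\tfrac12,1\right).
$$

### 2.1 The efficiency bound

Let $g$ be the covariate density of the target population. Set $n_\star=n$ for $\tau_{\rm rct}$ and $n_\star=N$ for $\tau_{\rm obs}$.

Li (2024, Section 2.3) shows that the influence functions under (1) are indexed by one function $\zeta(x)$. Take the RCT proportion there to be $n/(n+N)$, and rescale $\zeta$ by a positive function of $x$. The variance of the influence function, divided by $n+N$, is then

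$$
\mathcal V(\zeta)=\frac{\operatorname{Var}_g\tau(X)}{n_\star}
+\int\sum_{z}\left\{\frac{(gV_{1z}-\zeta)^2}{n\,p_{1z}V_{1z}}+\frac{\zeta^2}{N\,p_{0z}V_{0z}}\right\}dx. \tag{2}
$$

The efficiency bound is $\mathcal B_{n,N}=\min_\zeta\mathcal V(\zeta)$. We define $\mathcal B_{n,\infty}$ in the same way, with $1/N$ replaced by zero.

**Proposition 1.** *For $n\le N\le\infty$, uniformly on $\mathcal P$,*

$$
\mathcal B_{n,N}\asymp\frac{\operatorname{Var}_g\tau(X)}{n_\star}+\frac{\|\theta\,(1-m_{10}-m_{11})\|^2}{n}+\frac1N .
$$

*In particular, $c/N\le\mathcal B_{n,N}\le C(\|\theta\|^2/n+1/N)$ on $\mathcal P$, and $\mathcal B_{n,N}\asymp\|\theta\|^2/n+1/N$ on $\mathcal P_{\rm low}$.*

*Proof.* The functions $g$, $p_{sz}$ and $V_{sz}$ are bounded above and away from zero. Also $|\tau(x)|\asymp|\theta(x)|$ and $V_{11}-V_{10}=\tau(x)(1-m_{10}-m_{11})$. Taking $\zeta=gV_{10}$ gives the upper bound. The lower bound follows from

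$$
\sum_z(gV_{1z}-\zeta)^2\ge\frac{g^2(V_{11}-V_{10})^2}{2},\qquad
\frac{(gV_{10}-\zeta)^2}{n}+\frac{\zeta^2}{N}\ge\frac{g^2V_{10}^2}{2N}.\qquad\square
$$

### 2.2 When the bound is attained

Our main result gives the order of $\mathcal R_{n,N}(\mathcal P_{\rm low})$ for all $N\ge n$. Define

$$
\Delta_{n,N}=\min\left\{\left(\frac{N}{n^{2(\alpha+\beta)/d}}\right)^{\frac{d}{2\alpha+2\beta+d}},\ \ n^{\frac{d-2\alpha}{d+2\alpha}}\right\}.
$$

**Theorem 1.** *For every $\eta>0$ there are constants $c,C,n_0$ such that, for all finite $N\ge n\ge n_0$,*

$$
\max\{1-\eta,\ c\,\Delta_{n,N}\}\le\mathcal R_{n,N}(\mathcal P_{\rm low})\le1+\eta+C\Delta_{n,N}.
$$

*Proof.* See Appendix A.6. $\square$

If $\alpha>d/2$, then $\Delta_{n,N}\to0$ uniformly in $N$. An RCT of size $\log N$, for instance, suffices for full efficiency. If $\alpha=d/2$, the ratio stays bounded.

If $\alpha<d/2$, the order of the ratio grows with $N$ until it reaches $n^{(d-2\alpha)/(d+2\alpha)}$, and it stays there. This level does not involve $\beta$, so a smoother odds ratio only postpones the loss. The loss disappears at $N=\infty$.

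**Proposition 2.** *Suppose $p_0$ is known. For every $\eta>0$ and all large $n$, there is an estimator with $\mathbb E_P(\hat\tau-\tau)^2\le(1+\eta)\mathcal B_{n,\infty}(P)$ for all $P\in\mathcal P_{\rm low}$.*

*Proof.* See Appendix A.3. $\square$

The full model also contains Example 2, which limits attainability at every smoothness level.

**Theorem 2.** *For every $\eta>0$ there are constants $c,C,n_0$ such that, for all finite $N\ge n\ge n_0$,*

$$
\max\left\{1-\eta,\ c\min\left(\frac{N}{n^{2\gamma}},\,n^{1-\gamma}\right)\right\}\le\mathcal R_{n,N}(\mathcal P)\le1+\eta+C\frac{N}{n^{2\gamma}} .
$$

*Proof.* See Appendix A.6. $\square$

As an illustration, take Lipschitz functions of three covariates, so that $\alpha=\beta=1$ and $d=3$. The critical size is $n^{8/7}$ in $\mathcal P$ and $n^{4/3}$ in $\mathcal P_{\rm low}$. In $\mathcal P_{\rm low}$, the ratio is of order $n^{1/5}$ for every finite $N\ge n^{9/5}$.

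### 2.3 Minimax rates and confidence intervals

The loss in Theorem 1 persists when the investigator is given an upper bound on the size of the effect.

**Theorem 3.** *Let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_{\rm low}$. Uniformly over large $n$, finite $N\ge n$ and $r\in[N^{-1/2},1]$,*

$$
\inf_{\hat\tau}\sup_{P\in\mathcal Q:\ \|\theta\|\le r}\mathbb E_P(\hat\tau-\tau)^2\asymp
\frac{r^2}{n}+\frac1N+\min\left\{(nN)^{-\frac{2\alpha+2\beta}{2\alpha+2\beta+d}},\ \ r^{\frac{2d}{2\alpha+d}}(nN)^{-\frac{2\alpha}{2\alpha+d}}\right\}.
$$

*Proof.* See Appendix A.5. $\square$

**Example 1 (Continued).** The first two terms are those predicted by the efficiency bound. For the third, let the baseline risk and $\theta$ both oscillate over $K\gg n$ cells. The estimand depends on how well the two oscillations are aligned. The RCT carries noisy information about the first, and the observational dataset carries noisy information about the second. Measuring their alignment costs a variance of order $K/(nN)$, which is much larger than $1/N$. Increasing $N$ does not remove the difficulty, because the same configuration recurs with $\theta$ scaled down.

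The lower bounds also apply to confidence intervals whose width is set by the efficiency bound.

**Corollary 1.** *Let $n\to\infty$ with $\Delta_{n,N}\to\infty$. For every sequence of estimators and every fixed $A$,*

$$
\inf_{P\in\mathcal P_{\rm low}}P\left(|\hat\tau-\tau|\le A\,\mathcal B_{n,N}(P)^{1/2}\right)\to0 .
$$

*The same conclusion holds over $\mathcal P$ whenever $n\to\infty$ and $N/n^{2\gamma}\to\infty$.*

*Proof.* See Appendix A.6. $\square$

All our lower bounds use uniform covariates and treatment probability $1/2$ in both samples. They remain valid if these features of the design are known.

## 3 Constructing the estimators

We first write $\tau$ as the integral of a smooth function of the two tables. We then apply a one-sample procedure twice, first to the RCT and then to the observational dataset.

### 3.1 Representing the estimand

For a positive $2\times2$ table $u$ with row sums $u_z=u_{z0}+u_{z1}$, put $\chi_{zy}=(2z-1)(2y-1)$ and

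$$
\operatorname{rd}(u)=\frac{u_{11}}{u_1}-\frac{u_{01}}{u_0},\quad
\operatorname{lor}(u)=\sum_{z,y}\chi_{zy}\log u_{zy},\quad
H(u)=\sum_{z,y}\frac1{u_{zy}},\quad \kappa(u)=\frac1{u_0}+\frac1{u_1}.
$$

The tables with the same margins as $u$ are $u+t\chi$. On the interval where these are positive, $\operatorname{lor}(u+t\chi)$ increases from $-\infty$ to $\infty$ with derivative $H(u+t\chi)$. Hence $\operatorname{lor}(u+t\chi)=\vartheta$ has a unique smooth solution $t(u,\vartheta)$. The risk difference of the resulting table is

$$
F(u,\vartheta)=\operatorname{rd}(u)+\kappa(u)\,t(u,\vartheta).
$$

It satisfies $F(u,0)=0$ for every $u$. This identity makes the errors contributed by the RCT proportional to $\theta$ at all orders.

Let $g(u,v)$ be the sum of the entries of $u$ for $\tau_{\rm rct}$, and of $v$ for $\tau_{\rm obs}$. For $\lambda\in[0,1]$ define

$$
\Phi_\lambda(u,v)=g(u,v)\,\frac{H(u)\,F(u,\operatorname{lor}(v))+\lambda H(v)\operatorname{rd}(u)}{H(u)+\lambda H(v)} .
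$$

We multiply this by $\varrho(u)\varrho(v)$ and keep the same name. Here $\varrho$ is a fixed smooth function with compact support in $(0,\infty)^4$ that equals one near $[\epsilon,L]^4$. Under (1),

$$
\tau=\int\Phi_\lambda(p_1(x),p_0(x))\,dx .
$$

We identify a table-valued function $w(x)$ with the function $(x,z,y)\mapsto w_{zy}(x)$ of one observation.

**Proposition 3.** *For $P\in\mathcal P$, let $w_1=\nabla_u\Phi_\lambda(p_1,p_0)$ and $w_0=\nabla_v\Phi_\lambda(p_1,p_0)$. Then*

$$
\frac{\operatorname{Var}_{P_1}w_1}{n}+\frac{\operatorname{Var}_{P_0}w_0}{N}=\mathcal V(\zeta_\lambda),\qquad
\zeta_\lambda=\frac{g\,\kappa(p_1)}{H(p_1)+\lambda H(p_0)} .
$$

*Moreover, $\mathcal V(\zeta_{n/N})=\mathcal B_{n,N}$ and $\mathcal V(\zeta_0)\le(1+Cn/N)\mathcal B_{n,N}$.*

*Proof.* Where $\operatorname{lor}(u)=\operatorname{lor}(v)$, we have $t=0$ and $dt=\{d\operatorname{lor}(v)-d\operatorname{lor}(u)\}/H(u)$. Therefore

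$$
d\Phi_\lambda=d\{g\operatorname{rd}(u)\}-\zeta_\lambda\{d\operatorname{lor}(u)-d\operatorname{lor}(v)\}.
$$

Differentiating $g$ contributes $\tau(x)$ to the gradient for the target sample. The remaining parts of $w_1$ and $w_0$ are

$$
\frac{(2z-1)(y-m_{1z})}{p_{1z}V_{1z}}\,(gV_{1z}-\zeta_\lambda)
\qquad\text{and}\qquad
\frac{(2z-1)(y-m_{0z})}{p_{0z}V_{0z}}\,\zeta_\lambda .
$$

Both have mean zero given $X$, so the variances add up to (2).

Since $H(p_s)=\sum_z(p_{sz}V_{sz})^{-1}$, the integrand in (2) is a quadratic in $\zeta$ with minimizer $\zeta_{n/N}$ and leading coefficient at most $C/n$. As $|\zeta_0-\zeta_{n/N}|\le Cn/N$, we get $\mathcal V(\zeta_0)-\mathcal B_{n,N}\le Cn/N^2$. Proposition 1 completes the proof. $\square$

### 3.2 A one-sample procedure

For $k$ a $d$-th power of an integer, divide $[0,1]^d$ into $k$ equal cubes. Let $\Pi_k$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$ on each cube. It acts entrywise on tables, and $\Pi_k(x,x')$ denotes its kernel. Other values of $k\ge1$ are rounded up to a $d$-th power, and $\Pi_\infty$ is the identity.

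The *projection estimate* of a density $p$ at resolution $k$ has as its $(z,y)$ entry the sample average of $\Pi_k(x,X_i)\mathbf 1\{Z_i=z,Y_i=y\}$. Its mean is $\Pi_kp(x)$.

Take either sample, with size $M$, distribution $P$ and density $p$. Fix $\eta\in(0,1/2]$ and an integer $J$ with $(J+1)(\gamma-\frac12)\ge\gamma$. Set aside $J+1$ pilot folds of size $\lfloor\eta M/(J+1)\rfloor$. Let $\mathbb P$ be the empirical distribution of the remaining observations, which form the main fold.

Let $\hat p^0,\dots,\hat p^J$ be the pilot projection estimates at resolution $k=M^{2-2\gamma}$. For a smooth function $h(u)$, define

$$
\Lambda_xh=\sum_{j=0}^J\frac1{j!}\,D^jh(\hat p^0(x))\big[\hat p^1(x)-\hat p^0(x),\dots,\hat p^j(x)-\hat p^0(x)\big].
$$

This is the split-sample Taylor estimator of Koltchinskii and Li (2023), applied at each $x$. To estimate $\int f(x,p(x))\,dx$, we choose a second resolution $K\in[k,\infty]$ and use

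$$
\hat T_Kf=\int\Lambda_x\{f(x,u)-u^\top\nabla_uf(x,u)\}\,dx+\mathbb P(\Pi_K\hat w),
\qquad \hat w(x)=\Lambda_x\nabla_uf(x,u).
$$

Here $\Lambda_x$ always acts on the variable $u$.

**Lemma 1.** *Let $f$ be measurable, with each $f(x,\cdot)$ smooth and supported in a fixed compact set. Suppose its $u$-derivatives of orders $0,\dots,J+2$ are bounded by $G(x)$, where $G\in L^2$. Put $w(x)=\nabla_uf(x,p(x))$. For all large $M$ and all $K\in[k,\infty]$,*

$$
\hat T_Kf-\int f(x,p(x))\,dx=(\mathbb P-P)(\Pi_Kw)-\int w^\top(p-\Pi_Kp)\,dx+\mathrm{Rem},
$$

*where $\mathbb E\,\mathrm{Rem}^2\le C\|G\|^2M^{-2\gamma}$.*

*Proof.* See Appendix A.2. $\square$

### 3.3 Combining the two samples

Set $\lambda=n/N$ if $n/N>\eta$, and $\lambda=0$ otherwise. Choose a finite $K\ge n^{2-2\gamma}$. Let $\tilde p$ be the projection estimate at resolution $K$ from the main fold of the RCT. Using the RCT alone, form

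$$
\Psi(x,v)=\Lambda_x\big\{\Phi_\lambda(u,v)+\nabla_u\Phi_\lambda(u,v)^\top(\tilde p(x)-u)\big\}.
$$

Our estimator is $\hat\tau_K=\hat T_\infty\Psi$, where $\hat T_\infty$ is computed from the observational dataset. The resolution $K$ is allowed to exceed $n$.

**Theorem 4.** *There is a constant $C_0$, not depending on $\eta$, such that for all large $n$, all finite $N\ge n$, all finite $K\ge n^{2-2\gamma}$ and all $P\in\mathcal P$,*

$$
\mathbb E_P(\hat\tau_K-\tau)^2\le(1+C_0\eta)\,\mathcal B_{n,N}
+C\left\{\frac{K}{nN}+\min\big(\|\theta\|^2,K^{-2\beta/d}\big)K^{-2\alpha/d}+\|\theta\|^2n^{-2\gamma}\right\}. \tag{3}
$$

*Proof.* See Appendix A.3. $\square$

## 4 Discussion

The closest earlier work is Li (2024), from which we take the model and the bound (2). Two later papers let the experimental fraction vanish while holding the distributions fixed. Li (2026) does so for calibrated observational outcomes. Xu, Shojaie and Witten (2026) do so for general shared conditional functionals, and they describe the limit as one in which the shared functional is known. Chen (2026) shows, in exponential families and their mixtures, that some parameters can be estimated at the rate of a massive auxiliary sample.

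Our lower bounds are consistent with fixed-distribution asymptotics. By (3) with the smallest $K$, the bound is achieved at any fixed $P\in\mathcal P$ with $\mathcal B_{n,\infty}>0$, whatever the value of $N$. The failures occur at distributions where the promised gain is very large. There the passage from large $N$ to a known observational distribution is not uniform.

Our methods build on the theory of integral functionals. The threshold $d/4$ comes from Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996), so attainability for $N\asymp n$ is what that theory predicts. Two-sample functionals are studied by Krishnamurthy et al. (2014) and Berrett and Samworth (2023). The rate $n^{-\gamma}$ behind Theorem 2 is the classical detection limit for a squared norm (Ingster and Suslina, 2003). Correlated perturbations of two nuisance functions were used for lower bounds by Robins et al. (2009). The new parts here are the joint dependence on $(n,N,\|\theta\|)$, the resulting thresholds, and the gap between Theorem 1 and Proposition 2.

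Several limitations remain:

- The lower bounds concern Li's model (1), which permits selection to depend on $X$ as well as $Y$. They do not cover the smaller model in which $\ell(m_{1z})-\ell(m_{0z})$ is known to be constant.
- Theorem 2 locates the critical size in $\mathcal P$, but it gives the exact order of the ratio only for $N\lesssim n^{1+\gamma}$.
- We do not treat $\alpha\le d/4$.
- The estimators use the smoothness indices, and we have not studied their finite-sample performance.

## A Proofs

### A.1 Preliminaries

The kernel $\Pi_k(x,x')$ vanishes unless $x$ and $x'$ share a cube, and it is bounded by $Ck$. Taylor approximation on each cube therefore gives

$$
\|f-\Pi_kf\|_\infty\le C\|f\|_{(\alpha)}k^{-\alpha/d}. \tag{4}
$$

A fixed smooth function of functions with bounded $\alpha$-Hölder norms again has bounded $\alpha$-Hölder norm.

The operator $\Pi_K$ preserves constants and is an $L^2$ contraction on each cube. On each cube, the ratio of the largest to the smallest value of $p_{szy}$ is at most $1+CK^{-\min(\alpha,1)/d}$. Consequently, for any square integrable $w$,

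$$
\operatorname{Var}_P(\Pi_Kw)\le P\big[\{\Pi_K(w-Pw)\}^2\big]\le\big(1+CK^{-\min(\alpha,1)/d}\big)\operatorname{Var}_Pw . \tag{5}
$$

In the setting of Section 3.2, put $\bar p=\Pi_kp$, $\delta=(k/M)^{1/2}$ and $R(x)=\max_i|\hat p^i(x)-\bar p(x)|$. Then

$$
\delta\asymp M^{1/2-\gamma},\qquad k^{-2\alpha/d}\asymp M^{-\gamma},\qquad \delta^{J+1}\le CM^{-\gamma}.
$$

Each $\hat p^i(x)$ averages terms that are bounded by $Ck$ and have variance at most $Ck$. Bernstein's inequality gives $\mathbb ER(x)^q\le C_q\delta^q$ for each $q\ge1$.

Suppose that the derivatives of $h$ of orders $1,\dots,J+1$ are bounded by $B$. Suppressing the argument $x$, we have

$$
|\Lambda_xh-h(p)|\le CB\,(k^{-\alpha/d}+R+R^J), \tag{6}
$$

$$
|\mathbb E\Lambda_xh-h(\bar p)|\le CB\,\delta^{J+1}, \tag{7}
$$

$$
|\nabla_{(\hat p^0,\dots,\hat p^J)}\Lambda_xh|\le C\{|Dh(\bar p)|+B(R+R^J)\}. \tag{8}
$$

Inequality (6) follows term by term.

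For (7), condition on $\hat p^0$. By independence of the folds, the conditional mean of $\Lambda_xh$ is the degree $J$ Taylor polynomial of $h$ about $\hat p^0$, evaluated at $\bar p$. Its error is at most $CBR^{J+1}$.

For (8), each term of the gradient is either $\pm Dh(\hat p^0)$ or a derivative of order at least two applied to between $1$ and $J$ differences $\hat p^i-\hat p^0$. Moreover, $|Dh(\hat p^0)|\le|Dh(\bar p)|+CBR$.

### A.2 Proof of Lemma 1

Let $h_x(u)=f(x,u)+\nabla_uf(x,u)^\top(\Pi_Kp(x)-u)$. Its derivatives up to order $J+1$ are bounded by $CG(x)$. Since $\Pi_K$ is self-adjoint,

$$
\hat T_Kf=U+(\mathbb P-P)(\Pi_Kw)+(\mathbb P-P)\{\Pi_K(\hat w-w)\},\qquad U=\int\Lambda_xh_x\,dx .
$$

Condition on the pilot folds and apply (6). The last term has second moment at most

$$
CM^{-1}\mathbb E\|\hat w-w\|^2\le CM^{-1}\|G\|^2(k^{-2\alpha/d}+\delta^2)\le C\|G\|^2M^{-2\gamma}.
$$

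Next we compute the mean of $U$. By Taylor's theorem, (4) and $K\ge k$,

$$
h_x(\bar p)=f(x,p)-w^\top(p-\Pi_Kp)+O(Gk^{-2\alpha/d}).
$$

Together with (7), this gives

$$
\mathbb EU=\int f(x,p)\,dx-\int w^\top(p-\Pi_Kp)\,dx+O(\|G\|M^{-\gamma}).
$$

It remains to bound the variance of $U$. We have $Dh_x(u)=D_u^2f(x,u)(\Pi_Kp-u)$, so $|Dh_x(\bar p)|\le CGk^{-\alpha/d}$.

Replace one pilot observation by an independent copy, and call the new value $U'$. Let $Q$ and $Q'$ be the cubes containing the old and new covariates. The pilot estimates change only on $Q\cup Q'$, and there by at most $C\delta^2$.

Let $R'(x)$ be $C\delta^2$ plus the value of $R(x)$ computed with this observation's summand deleted. Both versions of the pilot estimates lie within $R'$ of $\bar p$. Also, $R'$ is independent of $(Q,Q')$ and obeys the same moment bounds as $R$. By (8),

$$
|U-U'|\le C\delta^2\int_{Q\cup Q'}G\,(k^{-\alpha/d}+R'+R'^J)\,dx .
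$$

The set $Q\cup Q'$ has volume at most $2/k$, and it contains a given point with probability at most $C/k$. By Cauchy–Schwarz,

$$
\mathbb E(U-U')^2\le C\delta^4k^{-2}\|G\|^2(k^{-2\alpha/d}+\delta^2)\le C\|G\|^2M^{-1-2\gamma}.
$$

The Efron–Stein inequality bounds $\operatorname{Var}U$ by the sum of these quantities over the pilot observations. That sum is at most $C\|G\|^2M^{-2\gamma}$. $\square$

### A.3 Proofs of Theorem 4 and Proposition 2

Here $o(1)$ refers to $n\to\infty$ with $\eta$ fixed, uniformly in $N$, $K$ and $P$. Let $\mathbb P_s$ be the main-fold empirical distribution in sample $s$. Let $w_1,w_0$ be as in Proposition 3, and put $\tilde\tau=\int\Psi(x,p_0(x))\,dx$.

**Observational stage.** Condition on the RCT. The function $\Psi$ satisfies the hypotheses of Lemma 1 with

$$
G=C(1+|\tilde p|)(1+R)^J,
$$

where $R$ comes from the RCT pilot folds and is independent of $\tilde p$. For every $x$,

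$$
\mathbb E|\tilde p(x)-p_1(x)|^2\le C(K/n+K^{-2\alpha/d}).
$$

It follows that $\mathbb E\|G\|^2\le C(1+K/n)$.

The gradient $\tilde w_0(x)=\nabla_v\Psi(x,p_0(x))$ equals $\Lambda_xh$, where

$$
h(u)=\nabla_v\Phi_\lambda(u,p_0)+D_u\nabla_v\Phi_\lambda(u,p_0)[\tilde p-u].
$$

This $h$ has derivatives bounded by $C(1+|\tilde p|)$, and $|h(p_1)-w_0|\le C|\tilde p-p_1|$. By (6),

$$
\mathbb E\|\tilde w_0-w_0\|^2\le CK/n+o(1).
$$

Now apply Lemma 1 to the observational sample, with second resolution $\infty$. Since $N^{-2\gamma}=o(1)/N$, we obtain

$$
\hat\tau_K-\tilde\tau=(\mathbb P_0-P_0)w_0+\mathrm{Rem}_0,\qquad
\mathbb E\,\mathrm{Rem}_0^2\le\frac{CK}{nN}+\frac{o(1)}N . \tag{9}
$$

**Experimental stage.** By construction, $\tilde\tau=\hat T_Kf$ computed from the RCT, with $f(x,u)=\Phi_\lambda(u,p_0(x))$. Lemma 1 gives

$$
\tilde\tau-\tau=(\mathbb P_1-P_1)(\Pi_Kw_1)-b_K+\mathrm{Rem}_1, \tag{10}
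$$

where $b_K=\int w_1^\top(p_1-\Pi_Kp_1)$. By orthogonality and (4),

$$
|b_K|\le CK^{-\alpha/d}\,\|w_1-\Pi_Kw_1\|.
$$

Note also that $K^{-2\alpha/d}\le n^{-\gamma}$.

Suppose first that $n/N>\eta$. We may take $G=C$, and $\|w_1\|_{(\alpha)}\le C$. Hence $b_K^2+\mathbb E\,\mathrm{Rem}_1^2\le Cn^{-2\gamma}=o(1)/N$.

Suppose next that $n/N\le\eta$, so that $\lambda=0$. Since $F(u,0)=0$, the ratio $F(u,\vartheta)/\vartheta$ extends to a smooth function. We may therefore take $G=C|\theta|$, and we may write $w_1=\theta\psi$ with $\|\psi\|_{(\alpha)}\le C$.

Let $\theta^\circ$ and $\psi^\circ$ be the cube-wise Taylor approximations of $\theta$ and $\psi$ at resolution $K$. Their product lies in the range of $\Pi_K$, and

$$
\theta\psi-\theta^\circ\psi^\circ=\theta(\psi-\psi^\circ)+(\theta-\theta^\circ)\psi^\circ .
$$

Comparing $w_1$ both with this product and with zero gives

$$
\|w_1-\Pi_Kw_1\|\le C\big\{\min(\|\theta\|,K^{-\beta/d})+\|\theta\|K^{-\alpha/d}\big\}.
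$$

Thus $b_K^2+\mathbb E\,\mathrm{Rem}_1^2$ is at most a constant times the sum of the last two terms in braces in (3).

**Combining the stages.** The leading terms of (9) and (10) are independent and centered. By (5) and Proposition 3, their sum has variance at most

$$
\frac{1+o(1)}{1-\eta}\,\mathcal V(\zeta_\lambda)\le(1+C_1\eta)\mathcal B_{n,N}
$$

for large $n$, with $C_1$ independent of $\eta$. Apply $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$ to this sum and the remaining terms. Because $\mathcal B_{n,N}\ge c/N$, the $o(1)/N$ terms are eventually smaller than $\eta\mathcal B_{n,N}$. This proves Theorem 4.

For Proposition 2, apply $\hat T_\infty$ to the known function $\Phi_0(u,p_0(x))$, using the RCT. Lemma 1 with $G=C|\theta|$ and Proposition 3 bound the mean squared error by

$$
\frac{1+\eta}{1-\eta}\,\mathcal B_{n,\infty}+C\|\theta\|^2n^{-2\gamma}.
$$

On $\mathcal P_{\rm low}$, the last term is at most $Cn^{1-2\gamma}\mathcal B_{n,\infty}$ by Proposition 1. The claim follows because $\gamma>1/2$ and $\eta$ is arbitrary. $\square$

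### A.4 Two families of hard distributions

For $r\in(0,1]$, define

$$
K_r=\min\big\{(nN)^{d/(2\alpha+2\beta+d)},\ (r^2nN)^{d/(2\alpha+d)}\big\}.
$$

Then $K_r\le(nN)^{1/2}\le N$, and

$$
\frac{K_r}{nN}=\min\big(r^2,K_r^{-2\beta/d}\big)\,K_r^{-2\alpha/d}. \tag{11}
$$

This common value is the third term in Theorem 3.

**Lemma 2.** *For each $\eta\in(0,1)$ there are $c,C,n_0$ such that the following hold for all finite $N\ge n\ge n_0$ and every estimator $\hat\tau$.*

*(i) If $K_r\ge n$, there is $P\in\mathcal P_{\rm low}$ with $\|\theta\|\le r$ and*

$$
P\big(|\hat\tau-\tau|\le c\{K_r/(nN)\}^{1/2}\big)\le\eta .
$$

*(ii) There is $P\in\mathcal P$ with $\mathcal B_{n,N}\le C(n^{-1-\gamma}+N^{-1})$ and*

$$
P\big(|\hat\tau-\tau|\le cn^{-\gamma}\big)\le\eta .
$$

*Proof.* **Construction.** In both samples, let $X$ be uniform and let $Z$ be an independent fair coin. Fix a nonzero smooth $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_j$ be its rescaling to the $j$-th of $K$ equal cubes. For $\xi\in[-1,1]^K$, put $\phi_\xi=\sum_j\xi_j\phi_j$. Then $\|\phi_\xi\|_{(a)}\le C_aK^{a/d}$ for each $a>0$.

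Both families are indexed by $\xi,\nu\in[-1,1]^K$ and involve a small constant $b>0$. Until the last step, constants do not depend on $b$ or $\eta$.

For (i), let $K$ be $K_r$ rounded up to a $d$-th power. Take $\delta_1=bK^{-\alpha/d}$, $\delta_2=b\min(r,K^{-\beta/d})$ and $a_0=\ell(1/4)$, and set

$$
\ell(m_{1z})=a_0+\delta_1\phi_\xi+z\delta_2\phi_\nu,\qquad \ell(m_{0z})=a_0+z\delta_2\phi_\nu .
$$

For (ii), let $K$ be $n^{2-2\gamma}$ rounded up. Take $\delta_1=\delta_2=bK^{-\alpha/d}$, and set

$$
\ell(m_{1z})=z-\tfrac12+\delta_1\phi_\xi+\delta_2\phi_\nu,\qquad \ell(m_{0z})=z-\tfrac12 .
$$

Both families satisfy (1), with $\theta=\delta_2\phi_\nu$ and $\theta=1$ respectively. Since $\delta_2\le\delta_1$, all perturbations have $\alpha$-Hölder norm $O(b)$. In (i), we also have $\|\theta\|_{(\beta)}=O(b)$. For small $b$, the first family therefore lies in $\mathcal P_{\rm low}$ with $\|\theta\|\le r$, and the second lies in $\mathcal P$.

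In (ii), both $1-m_{10}-m_{11}$ and the oscillation of $\tau(x)$ are $O(\delta_1)$, where $\delta_1^2\le n^{-\gamma}$. Proposition 1 gives the stated bound on $\mathcal B_{n,N}$.

Let $n'$ be the number of observations whose distribution can depend on $\nu$. Thus $n'=n+N$ in (i) and $n'=n$ in (ii). The product $\delta_1\delta_2$ is of order $b^2\{K_r/(nN)\}^{1/2}$ in (i), by (11), and of order $b^2n^{-\gamma}$ in (ii). In both cases

$$
K\le Cn',\qquad \delta_1^2\delta_2^2\,nn'/K\le Cb^4 . \tag{12}
$$

For $t\in[0,1]$, let $\pi_t$ be the prior under which the pairs $(\xi_j,\nu_j)$ are independent with density $(1+t\xi_j\nu_j)/4$ on $[-1,1]^2$. Let $\bar P_t$ be the resulting marginal distribution of the data. For a smooth function $h$ of one pair, integrating by parts in each variable gives

$$
\mathbb E_{\pi_t}h-\mathbb E_{\pi_0}h=t\,\mathbb E_{\pi_0}[W\,\partial_\xi\partial_\nu h],\qquad W=\tfrac14(1-\xi^2)(1-\nu^2). \tag{13}
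$$

**The mixtures are close.** Condition on all covariates and treatments, whose distribution does not depend on the parameters. The outcomes in different cubes are then independent under $\bar P_t$.

In one cube, let $\mathcal L=\prod_if_i$ be the conditional likelihood, a product of Bernoulli probabilities. By (13) and Cauchy–Schwarz, the $\chi^2$ divergence between the two mixtures in that cube satisfies

$$
\sum_{\text{outcomes}}\frac{(\mathbb E_{\pi_t}\mathcal L-\mathbb E_{\pi_0}\mathcal L)^2}{\mathbb E_{\pi_0}\mathcal L}
\le\mathbb E_{\pi_0}\sum_{\text{outcomes}}\mathcal L\left(\frac{\partial_\xi\partial_\nu\mathcal L}{\mathcal L}\right)^2 .
$$

By the product rule,

$$
\frac{\partial_\xi\partial_\nu\mathcal L}{\mathcal L}
=\sum_i\frac{\partial_\xi\partial_\nu f_i}{f_i}+\sum_{i\ne i'}\frac{\partial_\xi f_i}{f_i}\,\frac{\partial_\nu f_{i'}}{f_{i'}} .
$$

Each ratio has mean zero under $\mathcal L$, so terms with different index sets are uncorrelated. Every term is $O(\delta_1\delta_2)$. A term vanishes unless $i$ belongs to the RCT and, where it appears, $i'$ is among the $n'$ observations above.

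Across all cubes there are $n$ single indices and, in expectation, at most $nn'/K$ such pairs sharing a cube. The Kullback–Leibler divergence adds over cubes and is bounded by the $\chi^2$ divergence. By (12),

$$
\mathrm{KL}(\bar P_t,\bar P_0)\le C\delta_1^2\delta_2^2\,(n+nn'/K)\le Cb^4 .
$$

By Pinsker's inequality, the total variation distance between $\bar P_t$ and $\bar P_0$ is at most $Cb^2$.

**The estimands are separated.** Write $\tau=\sum_j\tau_j(\xi_j,\nu_j)$, where $\tau_j$ is the integral of $\tau(x)$ over cube $j$. Let $\sigma=\ell^{-1}$. Then

$$
\partial_\xi\partial_\nu\tau_j=\delta_1\delta_2\int\{A_0+O(b)\}\,\phi_j^2\,dx .
$$

Here $A_0=\sigma''(a_0)>0$ in (i), and $A_0=\sigma''(\frac12)-\sigma''(-\frac12)<0$ in (ii). For small $b$, (13) gives

$$
\mathbb E_{\pi_t}\tau=\mathbb E_{\pi_0}\tau+tD,\qquad |D|\ge c\,\delta_1\delta_2 .
$$

On cube $j$, the function $\tau(x)$ is the sum of a fixed constant, a multiple of $\phi_j$ and a remainder of size $O(\delta_1\delta_2)$. In (i) this holds because $\tau(x)=\sigma'(a_0)\delta_2\nu_j\phi_j+O(\delta_2(\delta_1+\delta_2))$. In (ii) it follows from Taylor's theorem and $\delta_1=\delta_2$.

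Since $\int\phi_j=0$, each $\tau_j$ is within $C\delta_1\delta_2/K$ of a constant. Hence $\operatorname{Var}_{\pi_t}\tau\le CD^2/K$.

**Conclusion.** Fix an integer $I$ and consider $t\in\{1/I,2/I,\dots,1\}$. The open intervals of radius $|D|/(2I)$ about the means $\mathbb E_{\pi_t}\tau$ are disjoint. For some $t$, therefore, the corresponding interval contains $\hat\tau$ with probability at most $1/I$ under $\bar P_0$. Under $\bar P_t$, this probability is at most $1/I+Cb^2$. By Chebyshev's inequality,

$$
\mathbb E_{\pi_t}\,P\left(|\hat\tau-\tau|\le\frac{|D|}{4I}\right)\le\frac1I+Cb^2+\frac{CI^2}{K}.
$$

Choose $I$ large and $b$ small. Since $K\to\infty$ with $n$, the right side is at most $\eta$ for large $n$. Some member of the family then has the claimed property. $\square$

### A.5 Proof of Theorem 3

For the upper bound, use (3) with $K=\max(K_r,n)$. By (11), the expression in braces is at most

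$$
\frac1N+\frac{2K_r}{nN}+\frac{r^2}{n}.
$$

Proposition 1 bounds $\mathcal B_{n,N}$ by $C(r^2/n+1/N)$.

For the lower bound, it suffices to treat each term separately within $\mathcal P_{\rm low}$. For the first two terms we use the design of Lemma 2, logits that are constant in $x$, and a small constant $b$.

- Take $\theta=br$ and $\ell(m_{00})=a_0$. Let $\ell(m_{10})$ be either $a_0$ or $a_0+bn^{-1/2}$. Since $\sigma''(a_0)>0$, the two values of $\tau$ differ by at least $cb^2rn^{-1/2}$.
- Take $\ell(m_{10})=\ell(m_{00})=a_0$. Let $\theta$ be either $0$ or $bN^{-1/2}$, which is at most $r$. The two values of $\tau$ differ by at least $cbN^{-1/2}$.

In each pair, the Kullback–Leibler divergence between the distributions of the data is $O(b^2)$. Le Cam's two-point inequality gives lower bounds of order $r^2/n$ and $1/N$.

The third term is at most $1/N$ if $K_r<n$. Otherwise it follows from Lemma 2(i) with $\eta=1/2$. $\square$

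### A.6 Proofs of Theorems 1 and 2 and Corollary 1

Set $r^2=n/N$. Then $K_r/n=\Delta_{n,N}$.

**Upper bounds.** On $\mathcal P_{\rm low}$, Proposition 1 gives

$$
\min(\|\theta\|^2,K^{-2\beta/d})\le\left(1+\frac{\|\theta\|^2}{r^2}\right)\min(r^2,K^{-2\beta/d})\le CN\mathcal B_{n,N}\min(r^2,K^{-2\beta/d}).
$$

Take $K=\max(K_r,n^{2-2\gamma})$. By (11), the expression in braces in (3) is at most

$$
C\mathcal B_{n,N}\,(\Delta_{n,N}+n^{1-2\gamma}).
$$

On $\mathcal P$, take $K=n^{2-2\gamma}$. Since $\beta\ge\alpha$ and $\mathcal B_{n,N}\ge c/N$, the same expression is at most

$$
C\mathcal B_{n,N}\,(Nn^{-2\gamma}+n^{1-2\gamma}).
$$

Both upper bounds follow, because $n^{1-2\gamma}\to0$ and the tolerance in Theorem 4 is arbitrary.

**Diverging lower bounds.** When $\|\theta\|\le r$, we have $\mathcal B_{n,N}\le C/N$. Theorem 3 therefore gives

$$
\mathcal R_{n,N}(\mathcal P_{\rm low})\ge cN\cdot\frac{K_r}{nN}=c\,\Delta_{n,N}.
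$$

Lemma 2(ii) with $\eta=1/2$ gives

$$
\mathcal R_{n,N}(\mathcal P)\ge\frac{c\,n^{-2\gamma}}{n^{-1-\gamma}+N^{-1}}\ge\frac c2\min\big(Nn^{-2\gamma},\,n^{1-\gamma}\big).
$$

For Corollary 1, apply Lemma 2 with an arbitrary $\eta$. Under the respective hypotheses, the radius in part (i) or part (ii) eventually exceeds $A\mathcal B_{n,N}^{1/2}$ at the distribution supplied by the lemma. The limit superior of the worst-case coverage is thus at most $\eta$.

**The lower bound $1-\eta$.** Use the design of Lemma 2 with $m_{sz}=\frac14+(z-\frac12)t$ in both samples. Let $|t|\le T$, where $T^2=n^{1/2}/N\to0$. For large $n$ these distributions lie in $\mathcal P_{\rm low}$, and $\tau=t$.

With $V=3/16$, the total Fisher information is $\mathcal I(t)=(1+o(1))(n+N)/(4V)$. The van Trees inequality with a squared-cosine prior bounds the maximum risk over $[-T,T]$ from below by $\{\sup_t\mathcal I(t)+\pi^2/T^2\}^{-1}$ (Gill and Levit, 1995). Since $T^{-2}=o(N)$, this equals $(1+o(1))\,4V/(n+N)$.

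On the other hand, taking $\zeta=VN/(n+N)$ in (2) gives, uniformly over $|t|\le T$,

$$
\mathcal B_{n,N}\le\frac{4V}{n+N}+O\left(\frac TN+\frac{T^2}{n}\right)=(1+o(1))\frac{4V}{n+N}.
$$

Hence $\mathcal R_{n,N}(\mathcal P)\ge\mathcal R_{n,N}(\mathcal P_{\rm low})\ge1-o(1)$, uniformly in $N\ge n$. $\square$
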